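# A Sharp Information Threshold for Predicting Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Zhou and Yang showed that ignorability and overlap, with an unknown overlap constant, do not permit informative distribution-free prediction of individual treatment effects (ITEs). We determine how much coordination between the treatment and outcome mechanisms this impossibility requires. Our model contains all computable ignorable laws whose two mechanisms share at most $k$ bits of algorithmic information. It imposes no overlap, smoothness or learnability. When $k/n\to r$, the answer is governed by an explicit number $a(r)$ that depends on the distribution of the propensity score. One procedure has finite-sample coverage $1-\alpha$ over the model and, if $a(r)<\alpha$, returns a bounded set with probability tending to one. If $r>0$ and $a(r)>\alpha$ at a computable law with atomless covariates, every valid procedure returns a set of infinite length with non-vanishing probability. When the propensity score is $1/2$, the threshold is $\alpha n$ bits. Under positivity and with abundant unlabeled covariates, our procedure is asymptotically no longer than the Bonferroni oracle at miscoverage level $\alpha-1.39\,a(r)$. Under strong overlap this loss is of order $k/n$ rather than $\sqrt{k/n}$. The procedure is not computable, so we also give a version of the boundedness result that uses a prior in place of algorithmic information.

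## 1 Introduction

A prediction set for an individual treatment effect should cover the difference of two potential outcomes for a new unit. When the propensity score is known, weighted conformal inference provides such a set [2]. In observational studies, the available guarantees require an accurate estimate of the propensity score or of the outcome law [2, 4]. Tao, Zhou and Yang [1] proved that some additional assumption is unavoidable: over all ignorable laws with overlap, valid sets are trivial.

Their hard distributions, like those of Robins and Ritov [5] and Shah and Peters [6], have a special feature. One enormous random table determines who is treated, and the outcome law is built from the same table. The principle of independent causal mechanisms [7] regards such coordination as implausible, while allowing each mechanism to be arbitrarily complicated. This suggests a question: how much information must the two mechanisms share before ITE prediction becomes impossible?

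We answer this question with the exact constant. With $r$ shared bits per observation, an adversary can make treatment deterministic on a fraction $a(r)$ of the population without being detected. The missing outcomes of those units can then be placed anywhere. We show that this is the only obstruction to bounded prediction sets, so that the threshold is $a(r)=\alpha$.

The impossibility proof uses **soft covering** [10, 11], with a codebook read from the digits of the covariate. The positive results use **conservation of information** [8]: the treatments and the table of potential outcomes share little more information than the mechanisms that generate them. Combining this fact with Pinsker's inequality gives a bias bound of order $\sqrt{k/n}$. To obtain $k/n$, we view the study as a small random subset of a larger pool of covariates. If treatment and coverage are associated in the pool, the treated and covered study units reveal shared information that is linear in the association.

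**Our contributions.** First, we locate the threshold for informative ITE prediction over computable laws with a budget on shared information (Theorems 2.1 and 2.2). Second, under positivity, we bound the loss below the threshold. It vanishes when $k=o(n)$, and with unlabeled covariates it is at most $1.39\,a(r)$ (Theorems 2.2 and 2.3). Under the conditions of Theorem 2.1(ii), overcoverage of order $a(r)$ is unavoidable. Third, we extend the boundedness result to arbitrary laws, with validity outside an exponentially small set under a chosen prior (Proposition 2.1).

## 2 Main Results

### 2.1 Notations and Setup

The units $(X_i,T_i,Y_i(0),Y_i(1))$ are i.i.d. from a law $P$ satisfying $(Y(0),Y(1))\perp T\mid X$. We observe $(X_i,T_i,Y_i)$ for $i\le n$, where $Y_i=Y_i(T_i)$. The target is $\Delta=Y(1)-Y(0)$ for a new unit, and $\alpha\in(0,1)$ is fixed.

Let $\mu$ be the law of $X$. Put $e(s|x)=P(T=s\mid X=x)$, $e(x)=e(1|x)$ and $\bar e=\min(e,1-e)$. *Positivity* means $\bar e(X)>0$ almost surely. We identify a covariate with an infinite binary sequence, for example by interleaving the digits of its coordinates. The logarithm $\log$, the binary entropy $h$ and the binary divergence $\mathrm{kl}$ are in base 2.

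**The model.** A *description* of $P$ is a pair $(d,m)$ of programs with access to fair coins.

- The design program $d$ generates the digits of $X$, and then generates $T$ from $X$ and fresh coins.
- The outcome program $m$ generates the digits of $(Y(0),Y(1))$ from $X$ and fresh coins.

Each digit must be produced almost surely. We call $P$ *computable* if it has a description. With $K$ denoting prefix Kolmogorov complexity, define
$$
\mathcal P_k=\{P:\ P\text{ has a description with }K(m)-K(m\mid d)\le k\}.
$$
Thus knowledge of the design shortens the outcome program by at most $k$ bits. This is a quantitative form of the independence postulate in [7].

Neither program has to be short. Fix any $d$ and draw $m$ from a computable prior $\pi$. The coding theorem and Kraft's inequality give $\mathbb E\,2^{K(m)-K(m|d)}\le 2^{K(\pi)+O(1)}$. For example, the propensity score and the outcome regression may share a simple trend, and each may also contain its own random table with $2^n$ entries. Such a study is confounded and neither function can be learned from $n$ observations, yet $k=O(\log n)$ with high probability.

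**The hidden fraction.** For $0<c\le1/2$ let
$$
\lambda_c=\log\frac1{1-c},\qquad \Phi(c)=\mathbb E\big[\mathrm{kl}(\bar e(X),c)\,\mathbf 1\{\bar e(X)<c\}\big],
$$
and define
$$
a(r)=\min\Big\{1,\ \inf_{0<c\le1/2}\frac{r+\Phi(c)}{\lambda_c}\Big\}.\tag{1}
$$
This function increases strictly until it reaches 1. If $e\equiv1/2$, then $a(r)=\min(r,1)$. If $\bar e\ge c$, then $\min(r,1)\le a(r)\le r/\lambda_c$.

In all asymptotic statements, $P$ is fixed and the budget satisfies $k_n/n\to r<\infty$.

### 2.2 Impossibility above the Threshold

**Theorem 2.1.** Let $r>0$, and let $P$ be computable with atomless $\mu$. Suppose that
$$
\limsup_{n}\ \sup_{Q\in\mathcal P_{k_n}}\mathbb P_Q\{\Delta\notin\widehat C_n(X)\}\le\alpha .
$$
The procedure may be randomized, may use unlabeled covariates, and may know $\mu$.

(i) We have $\displaystyle\liminf_n\mathbb P_P\{\mathrm{length}(\widehat C_n(X))=\infty\}\ge a(r)-\alpha$.

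(ii) Suppose that the probability in (i) tends to zero, and that $\mathbb P_P\{\Delta\in\widehat C_n(X)\mid X\}\ge\kappa-o_P(1)$ for a constant $\kappa\ge0$. Then
$$
\limsup_n\mathbb P_P\{\Delta\notin\widehat C_n(X)\}\le\alpha-\kappa\,a(r).
$$
If $e$ is constant, this holds with $\kappa=1-\alpha$ without the assumption on conditional coverage.

We have $a(r)=1$ once $r\ge\mathbb E\,h(e(X))$. One shared bit per observation therefore forces infinite length with limiting probability at least $1-\alpha$. For comparison, the construction in [1] uses a table with many more than $n^2$ entries.

### 2.3 Positive Results below the Threshold

A *band pair* $A=(A_0,A_1)$ assigns to each $x$ two nonempty intervals $[l,u)$ with dyadic rational endpoints. The endpoints depend on a fixed finite number of digits of $x$. Fix an effective enumeration $A^1,A^2,\dots$ of all band pairs, repeating entries so that the endpoints of $A^g$ lie within $\pm\log(2g)$.

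The set $A_1(x)-A_0(x)$ has length $|A|(x)=|A_0(x)|+|A_1(x)|$. Its miscoverage is at most
$$
\theta(A)=P\{Y(0)\notin A_0(X)\}+P\{Y(1)\notin A_1(X)\}.
$$
Our benchmark is the Bonferroni construction of [2], carried out by an oracle who knows $P$:
$$
L_P(\beta)=\inf\{\mathbb E|A|(X):\theta(A)<\beta\},\qquad\inf\emptyset=\infty .
$$
We measure the size of an output conditionally on the data, by $\ell(\widehat C_n)=\int\mathrm{length}(\widehat C_n(x))\,d\mu(x)$.

The algorithm may use $N-n\ge0$ further units for which only $X$ is recorded. Write $K_X$ for complexity given $n,N,g$ and the covariates of all $N$ units. The constant $C_0$ comes from Lemma A.1 and depends only on the universal machine and the enumeration.

> **Algorithm 1: prediction from plausible completions**
>
> 1. Put the $N$ units in random order. Let $J$ be the set of positions of the $n$ study units.
> 2. For each $g\le n$, let $B_{is}=\mathbf 1\{Y_i(s)\notin A^g_s(X_i)\}$. A *completion* is a pair $(t,b)\in\{0,1\}^N\times\{0,1\}^{N\times2}$ with $t_i=T_i$ and $b_{iT_i}=B_{iT_i}$ for all $i\in J$.
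> 3. Call a completion *plausible* if
> $$K_X(b)-K_X(b\mid t)\le k+C_0\log N,\tag{2}$$
> $$K_X(J\mid t,b)\ge\log\tbinom Nn-2\log n.\tag{3}$$
> 4. Let $U_g$ be the maximum of $N^{-1}\sum_i(b_{i0}+b_{i1})$ over plausible completions, or 0 if there are none. Accept $g$ if $U_g+\delta_n\le\alpha$, where $\delta_n=3/n+2\sqrt{\ln n/n}$.
> 5. Return $A^g_1-A^g_0$ for an accepted $g$ minimizing $\sum_i|A^g|(X_i)$. If no $g$ is accepted, return $\mathbb R$.

**Theorem 2.2.** For all $N\ge n\ge2$ and $k\ge0$, Algorithm 1 satisfies
$$
\sup_{Q\in\mathcal P_k}\mathbb P_Q\{\Delta\notin\widehat C_n(X)\}\le\alpha .
$$
With $N=n$, the following hold at every ignorable $P$, computable or not.

(i) If $a(r)<\alpha$, then with probability tending to one the output is bounded and $\ell(\widehat C_n)$ is below a finite constant.

(ii) If $r=0$ and positivity holds, then $\ell(\widehat C_n)\le L_P(\alpha)+o_P(1)$.

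Theorems 2.1(i) and 2.2(i) identify the threshold. The next result treats budgets between zero and the threshold.

**Theorem 2.3.** Suppose that $N/n\to\infty$ and $\log N=o(n)$. At every ignorable $P$ satisfying positivity, Algorithm 1 has
$$
\ell(\widehat C_n)\le L_P\big(\alpha-(2\ln2)\,a(r)\big)+o_P(1).
$$

*Proof sketch.* Take one arm, and suppose that no conditional law depends on $x$.

- Let $E$ and $F$ be the treated units and the covered units in the pool. We observe $S=J\cap E\cap F$.
- Under $P$, the set $S$ is an incompressible subset of the pool. By (3), it is also an incompressible subset of $E\cap F$.
- Given $E$ alone, it can be described as a subset of $E$, and likewise for $F$.
- Comparing these four description lengths shows that $E$ and $F$ share at least $|S|\log\{N|E\cap F|/(|E||F|)\}-o(n)$ bits. This is linear in their association.

**Example 2.1.** Let $P$ be computable with atomless $\mu$ and $e\equiv1/2$, and let $\alpha=0.1$. The threshold is $0.1n$ bits. At $k=0.02n$, every valid procedure whose outputs have finite length with probability tending to one has limiting coverage at least $91.8\%$ at $P$. With unlabeled covariates, Algorithm 1 is asymptotically no longer than the $92.8\%$ oracle.

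The lower bound concerns actual miscoverage, whereas the upper bound concerns $\theta(A)$. They measure the same quantity when the union bound is tight, as for constant $Y(0)$ and a narrow $A_0$.

**Remark 2.1.** Algorithm 1 is measurable but not computable. Section A.2 shows that this cannot be avoided by procedures that return a band pair or $\mathbb R$. The following variant needs only probabilities under a prior chosen by the analyst, and places no computability restriction on the laws.

**Proposition 2.1.** Let $\pi$ be any prior on a measurable family of conditional laws of $(Y(0),Y(1))$ given $X$. There is a procedure with the following properties.

(i) For every law of $(X,T)$, the outcome laws under which miscoverage exceeds $\alpha$ have $\pi$-probability at most $2^{-k}$.

(ii) At every ignorable $P$ with $a(r)<\alpha$, the output lies in a fixed bounded interval with probability tending to one.

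## 3 Reviewing Some Previous Approaches

### 3.1 Conformal methods and their impossibility

Lei and Candès [2] and Yang, Kuchibhotla and Tchetgen Tchetgen [4] obtain approximate coverage when a nuisance function is estimated well. Conformal meta-learners [3] use a known propensity score and stochastic ordering conditions. The Split-Pair method of [1] assumes conditionally independent potential outcomes, errors independent of the covariates, and uniformly consistent regressions. Algorithm 1 replaces these requirements with one bound on shared information. Like the Bonferroni method, it leaves the dependence between the potential outcomes unrestricted; see [12] for the limits this imposes even in randomized trials.

The device of making treatment deterministic and then altering the missing outcome comes from [1]. Theorem 2.1 finds its cost in bits, and Theorem 2.2 shows that no other construction forces infinite sets at a lower rate.

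### 3.2 Independence of mechanisms

Janzing and Schölkopf [7] introduced algorithmic independence of mechanisms for causal discovery. Its Bayesian analogue is prior independence of the treatment and outcome models. Robins and Ritov [5] and Linero [13] explain that exact prior independence is a strong assumption in high dimensions. The budget $k$ relaxes it, and should be read as a sensitivity parameter.

Kallus [14] balances covariates against a specified outcome class. Hu and Peale [15] show that some learning problems depend only on the complexity common to two classes. Jin, Ren and Zhou [16] bound unit-level hidden confounding by a divergence. Our budget concerns entire mechanisms, and the linear bound in Theorem 2.3 relies on this.

Lemma A.1 is a version of Levin's conservation principle [8], and (4) below is a standard information inequality. Their application to a study embedded in a pool, and the threshold (1), are to our knowledge new.

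## 4 Conclusions

At a fixed law with positivity, the obstruction to bounded ITE prediction requires the two mechanisms to share a number of bits proportional to the sample size, and (1) gives the constant. The complexity of either mechanism alone is no obstacle. We have not settled the boundary case $a(r)=\alpha$, the exact loss below the threshold, or whether Theorem 2.3 needs unlabeled covariates.

## A Proof of Main Theorems

Section A.1 collects the tools. Sections A.2–A.4 prove the three theorems, and Section A.5 proves Proposition 2.1. Write $[p]_c$ for $p$ clipped to $[c,1-c]$, so that $\Phi(c)=\mathbb E\,\mathrm{kl}(e,[e]_c)$.

### A.1 Technical Lemmas

We use three standard facts [9]. They hold relative to any oracle, with constants that do not depend on the oracle.

- **Kraft's inequality.** $\sum_w2^{-K(w|y)}\le1$. Hence a random string $w$ with conditional mass function $p(\cdot|y)$ satisfies $K(w|y)\ge-\log p(w|y)-\log n$ with probability at least $1-1/n$.
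- **Coding theorem.** If $f\ge0$ is lower semicomputable and $\sum_wf(w|y)\le1$ for all $y$, then $f(w|y)\le C_f2^{-K(w|y)}$.
- **Symmetry of information.** For strings of length polynomial in $N$, $K(v,w)=K(v)+K(w|v)+O(\log N)$.

The information that $w$ carries about $t$ is at most that carried by $(b,w)$. Expanding the latter by symmetry of information gives
$$
K_X(w)-K_X(w|t)-K_X(w|b)+K_X(w|t,b)\le K_X(b)-K_X(b|t)+O(\log N).\tag{4}
$$

**Lemma A.1.** There is a constant $C_0$ such that, for all $N\ge n\ge2$, $g\le n$ and $P\in\mathcal P_k$, the true completion $(T,B)$ violates (2) with probability at most $N^{-2}$.

*Proof.* In this proof $X$ and $T$ denote the vectors for all $N$ units. For any program $m'$, let $p_{m'}(b|X)$ be the probability that independent runs on $X_1,\dots,X_N$ produce enough digits to determine the table, and that the table equals $b$. This is lower semicomputable. The coding theorem gives an integer $C_1$ with
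$$
\sum_{m'}2^{-K(m')}p_{m'}(b|X)\le C_12^{-K_X(b)}.\tag{5}
$$

We always have $K_X(b)=O(N)$. Fix integers $0\le j'\le j=O(N)$. For each $b$, enumerate the summands in (5) from below, and stop before any increment that would make their sum exceed $C_12^{-j}$. Call the limits $f(m',b)$. By (5), the enumeration is never stopped when $K_X(b)=j$. Put
$$
q(m'|X,T)=\sum_{b:\,K_X(b|T)\le j'}f(m',b).
$$
This is lower semicomputable. The sum has at most $2^{j'}$ terms, so $\sum_{m'}q(m'|X,T)\le C_12^{j'-j}$.

Now average $q$ over the coins with which a design program generates $(X,T)$, supplying digits as they appear. The average is lower semicomputable in that program and $(n,N,g,j,j')$, and it obeys the same bound on its sum. The five integers take $O(\log N)$ bits. For a description $(d,m)$ witnessing $P\in\mathcal P_k$, the coding theorem therefore gives
$$
\mathbb E\,q(m|X,T)\le N^{O(1)}2^{j'-j}2^{-K(m|d)}.
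$$

By ignorability, $B$ has law $p_m(\cdot|X)$ given $(X,T)$. The left side is thus at least
$$
2^{-K(m)}\,\mathbb P\{K_X(B)=j,\ K_X(B|T)=j'\}.
$$
This probability is consequently at most $N^{O(1)}2^{k-(j-j')}$. Sum over the $O(N^2)$ pairs with $j-j'>k+C_0\log N$, and take $C_0$ large. ∎

### A.2 Proof of Theorem 2.1

**Step 1: a hidden stratum.** Take either $0<c\le1/2$ and $\zeta=0$, or $c=1/2$ and $0\le\zeta\le1$. For $p\in[0,1]$ define
$$
u(p)=1-(1-\zeta)\min\{1,p/c,(1-p)/c\},
$$
$$
u_1(p)=p-(1-u(p))[p]_c,\qquad u_0(p)=u(p)-u_1(p).
$$
Both $u_0$ and $u_1$ are nonnegative. A Bernoulli$(p)$ treatment can be generated by forcing it to equal $s$ with probability $u_s(p)$, and otherwise drawing it from Bernoulli$([p]_c)$. Put
$$
\bar u=\mathbb E\,u(e),\qquad\Gamma=\mathbb E\big[h(e)-(1-u(e))h([e]_c)\big].
$$
Then
$$
\Gamma=\bar u\lambda_c-\Phi(c).
$$
For $\zeta=0$, this follows from the identity $h(p)-(p/c)h(c)=(1-p/c)\lambda_c-\mathrm{kl}(p,c)$ for $p<c$. For $c=1/2$, it follows from $\Phi(1/2)=1-\mathbb E\,h(e)$. By (1), $\bar u<a(r)$ implies $\Gamma<r$.

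Let $p_0=P\{\bar e=0\}$. As first $c$ and then $\zeta$ increases, $\bar u$ moves continuously from $p_0$ to 1. Also $a(r)\ge\min(1,p_0+r)$, because $\Phi(c)\ge p_0\lambda_c$ and $\lambda_c\le1$. For any $\eta>0$ we can therefore choose rational $c,\zeta$ with
$$
\bar u\ge a(r)-\eta,\qquad\Gamma<r.
$$
If $p_0=1$, any choice works, since then $\bar u=1$ and $\Gamma=0$. Fix rationals $\Gamma<r''<r'<r$.

**Step 2: a codebook in the covariate.** Let $\Xi$ be the value at $X$ of the lexicographic distribution function of $\mu$. Cylinder probabilities are computable and $\mu$ is atomless. Hence $\Xi$ is uniform, and almost surely each of $X$ and $\Xi$ is computable from the other.

The treatment program halts almost surely, so $e(X)$ is also almost surely computable from $\Xi$. Enumerate prefixes of $\Xi$ that determine $e(X)$ to within $n^{-2}/2$, until they have total mass at least $1-n^{-2}/2$. This computes, from $n$, a rational function $e_n\in[0,1]$ of finitely many digits of $\Xi$ with $\mathbb E|e_n-e|\le n^{-2}$.

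Split the remaining digits into infinitely many sequences. They yield i.i.d. uniform variables $\xi_1(X),\xi_2(X),\dots$, independent of $e_n(X)$. For $v\le M=2^{\lceil nr'\rceil}$, set
$$
Z_v(x)=\begin{cases}0,&\xi_v(x)<u_0(e_n(x)),\\ 1,&\xi_v(x)>1-u_1(e_n(x)),\\ *,&\text{otherwise.}\end{cases}
$$

For an integer $R$, define $P_{v,R}$ as follows. Draw $(X,Y(0),Y(1))$ as under $P$. If $Z_v(X)=*$, treat with probability $[e_n(X)]_c$. If $Z_v(X)=s\in\{0,1\}$, set $T=s$ and replace $Y(1-s)$ by an independent uniform variable on $[0,2^R)$.

The design program $d_v$ has $K(d_v)\le nr'+O(\log n)$. Every outcome program $m'$ satisfies $K(m')-K(m'|d_v)\le K(d_v)+O(1)$. Thus, for large $n$, all the laws $P_{v,R}$ belong to $\mathcal P_{k_n}$.

**Step 3: soft covering.** Let $P'$ be $P$ with its propensity score replaced by $e_n$. Let $e^{(v)}$ be the propensity score of $P_{v,R}$. No observed outcome has been altered, so the observed sample under $P_{v,R}$ has likelihood ratio
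$$
\Lambda_v=\prod_{i\le n}\frac{e^{(v)}(T_i|X_i)}{e_n(T_i|X_i)}
$$
with respect to $P'$.

Under $P_{1,R}$, the logarithms of these factors are i.i.d. Their mean tends to $\Gamma$. Their second moments are uniformly bounded, because $p\log^2p$ is bounded on $[0,1]$. With $\tau=2^{nr''}$, Chebyshev's inequality gives $\mathbb E'[\Lambda_1\mathbf 1\{\Lambda_1>\tau\}]\to0$.

Let $H_v=\mathbf 1\{Z_v(X)\ne*\}$ for the test unit. Under $P'$, condition on $(e_n(X_i),T_i)_{i\le n}$ and $e_n(X)$. The pairs $(\Lambda_v,H_v)$ are then i.i.d. in $v$. The conditional means of $\Lambda_v$ and $\Lambda_vH_v$ are $1$ and $u(e_n(X))$. Truncating at $\tau$ and bounding the variance of the truncated part yields
$$
\mathbb E'\Big|\frac1M\sum_v\Lambda_vH_v-u(e_n(X))\Big|\le\sqrt{\tau/M}+2\,\mathbb E'[\Lambda_1\mathbf 1\{\Lambda_1>\tau\}]\to0.\tag{6}
$$
The same bound holds with $1-H_v$ and $1-u$.

**Step 4: coverage.** Let $\mathcal F$ be the event that $\widehat C_n(X)$ has finite length. When $H_v=1$, the modified ITE is conditionally uniform on an interval of length $2^R$. Letting $R\to\infty$ in the coverage guarantee gives, uniformly in $v$,
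$$
\mathbb E'\Big[\Lambda_v\big(H_v\mathbf 1_{\mathcal F}+(1-H_v)\mathbf 1\{\Delta\notin\widehat C_n(X)\}\big)\Big]\le\alpha+o(1).
$$
Average over $v$ and apply (6). The sample laws under $P$ and $P'$ differ by at most $1/n$ in total variation, and $u$ is Lipschitz. Therefore
$$
\mathbb E_P\Big[u(e(X))\mathbf 1_{\mathcal F}+\big(1-u(e(X))\big)\mathbf 1\{\Delta\notin\widehat C_n(X)\}\Big]\le\alpha+o(1).\tag{7}
$$
All these laws have covariate law $\mu$, so unlabeled covariates and random seeds do not affect the argument.

The left side of (7) is at least $\bar u-\mathbb P_P(\mathcal F^c)$. Letting $\eta\downarrow0$ proves (i). If $\mathbb P_P(\mathcal F)\to1$, then (7) becomes
$$
\mathbb P_P\{\Delta\notin\widehat C_n(X)\}+\mathbb E_P\big[u(e(X))\mathbf 1\{\Delta\in\widehat C_n(X)\}\big]\le\alpha+o(1).
$$
The second term is at least $\kappa\bar u-o(1)$. For constant $e$, it equals $\bar u$ times the coverage, and the same display shows that the coverage is at least $1-\alpha-o(1)$. This proves (ii). ∎

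The hard laws can also be given strong overlap. Replacing each treatment by a fair coin with probability $n^{-2}$ changes the sample law by at most $1/n$ in total variation, and adds $O(\log n)$ bits.

*Proof of Remark 2.1.* Suppose that one program, given $n$ and the study data, returns a band pair or $\mathbb R$, and is valid over $\mathcal P_{k_n}$ with $k_n/\log n\to\infty$. Let $P$ be as in Theorem 2.1, and suppose that the program returns a band pair with $P$-probability tending to one.

Use the construction above with $u\equiv1$ and $r'=2$. For a rational $\beta\in(\alpha,1)$ and all large $n$, (6) gives some $v$ under which a band pair is returned with probability above $\beta$. This probability does not depend on $R$ and is lower semicomputable. A search therefore finds such a $v$ from $n$, so $K(d_v)=O(\log n)$. Letting $R\to\infty$ contradicts validity. ∎

### A.3 Proof of Theorem 2.2

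**Validity.** Fix $g\le n$. The true completion violates (2) with probability at most $n^{-2}$ by Lemma A.1. The set $J$ is uniform and independent of the full data, so (3) fails with probability at most $n^{-2}$ by Kraft's inequality. By Hoeffding's inequality, $\theta(A^g)$ exceeds $N^{-1}\sum_i(B_{i0}+B_{i1})+2\sqrt{\ln n/n}$ with probability at most $n^{-2}$.

Outside an event of probability $3/n$, every accepted $g$ thus has $\theta(A^g)\le\alpha-3/n$. This proves validity when $\alpha\ge3/n$. Otherwise the output is always $\mathbb R$.

**Two reductions.** Since $|A^g|\le4\log(2n)$ for $g\le n$, Hoeffding's inequality shows that the average lengths in step 5 converge to their expectations uniformly in $g$. Consequently,
$$
\text{if a fixed }g\text{ is accepted with probability tending to one, then }\ \ell(\widehat C_n)\le\mathbb E|A^g|(X)+o_P(1).\tag{8}
$$
When $N=n$, every completion has $t=T$. Apply (4) with $w=T$, then (2) and Kraft's inequality. With probability tending to one, every plausible $b$ satisfies
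$$
-\sum_i\log e(T_i|X_i)-K_X(T\mid b)\le nr+o(n).\tag{9}
$$
All error terms below are uniform over plausible completions.

**Proof of (i).** Choose a rational $c$ with $(r+\Phi(c))/\lambda_c<\alpha$, and a small $\eta>0$. By approximating $[e]_c$, choose a rational function $q\in[c,1-c]$ of finitely many digits with $\mathbb E\,\mathrm{kl}(e,q)\le\Phi(c)+\eta$. Write $q(s|x)$ for the corresponding Bernoulli mass function.

Choose $g$ with $P\{Y\notin A^g_T(X)\}<\eta$. The set $O=\{i:B_{iT_i}=1\}$ then has at most $\eta n$ elements with probability tending to one.

Given a completion $b$, describe $T$ in three parts.

- List $O$ and the treatments on $O$. This takes at most $n(h(\eta)+\eta)+o(n)$ bits.
- If $i\notin O$ and $b_i\ne(0,0)$, then $T_i$ is the unique $s$ with $b_{is}=0$. These treatments cost nothing.
- Encode the treatments of the units with $b_i=(0,0)$ using $q$.

Let $n_b=\#\{i:b_i\ne(0,0)\}$. Since $-\log q(s|x)\ge\lambda_c$,
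$$
K_X(T\mid b)\le-\sum_{i\le n}\log q(T_i|X_i)-n_b\lambda_c+n(h(\eta)+\eta)+o(n).
$$
Combine this with (9) and the law of large numbers. As $\sum_i(b_{i0}+b_{i1})\le n_b+|O|$, we obtain
$$
U_g\le\frac{r+\Phi(c)+2\eta+h(\eta)}{\lambda_c}+\eta+o_P(1).
$$
For small $\eta$, the constant on the right is below $\alpha$. Now apply (8).

**Proof of (ii).** Fix $g$ with $\theta(A^g)<\alpha$. Let $Z$ be the first $j$ digits of $X$. By martingale convergence, the difference of Shannon entropies $\eta_j=H(T|Z)-H(T|X)$ tends to zero as $j\to\infty$. Use hats for the empirical law of $(Z_i,T_i,b_i)$.

Encode $T$ by its counts and positions within each group sharing $(Z_i,b_i)$. This gives $K_X(T|b)\le n\widehat H(T|Z,b)+o(n)$. By (9) with $r=0$, the empirical conditional mutual information satisfies $\widehat I(T;b\mid Z)\le\eta_j+o_P(1)$. The inequalities of Pinsker and Jensen yield
$$
\sum_{z,s}\widehat P(Z=z,T=s)\,\big|\widehat P(b_s=1\mid z,T=s)-\widehat P(b_s=1\mid z)\big|\le\sqrt{\eta_j}+o_P(1).
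$$
The first conditional frequency is observed. Treating the pairs with $P(T=s|z)<c$ separately, we get for any $c>0$
$$
U_g\le\sum_s\mathbb E\big[P\{Y\notin A^g_s(X)\mid Z,T=s\}\big]+\sum_sP\{P(T=s|Z)<c\}+\frac{\sqrt{\eta_j}}c+o_P(1).
$$
As $j\to\infty$, the first sum tends to $\theta(A^g)$ by ignorability, positivity and martingale convergence. The second has upper limit at most $\sum_sP\{e(s|X)\le c\}$. Choose $c$ small and then $j$ large. Then $g$ is accepted with probability tending to one, and (8) completes the proof. ∎

### A.4 Proof of Theorem 2.3

Fix $g$, and again let $Z$ be the first $j$ digits of $X$. For values $z$ of positive probability, put
$$
p_s(x)=P\{T=s,\ Y\in A^g_s(X)\mid X=x\},\qquad\mu_z=P(Z=z),
$$
$$
e_{zs}=P(T=s\mid Z=z),\qquad p_{zs}=\mathbb E[p_s(X)\mid Z=z],\qquad\kappa_{zs}=p_{zs}/e_{zs}.
$$
By martingale convergence,
$$
\eta_j:=\sum_s\mathbb E\big[p_s(X)\log p_s(X)-p_{Zs}\log p_{Zs}\big]\to0\quad(j\to\infty).
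$$

For a plausible $(t,b)$, define the following subsets of the pool:
$$
V_z=\{i:Z_i=z\},\quad E_{zs}=\{i\in V_z:t_i=s\},\quad F_{zs}=\{i\in V_z:b_{is}=0\},\quad G_{zs}=E_{zs}\cap F_{zs}.
$$
The set $S_{zs}=J\cap G_{zs}$ is observed and does not depend on the completion. Its size $n_{zs}$ satisfies $n_{zs}/n\to\mu_zp_{zs}$ in probability.

Fix a collection $\mathcal I$ of pairs $(z,s)$ with $p_{zs}>0$, and let $w=(S_{zs})_{(z,s)\in\mathcal I}$. We bound the four terms on the left of (4). All $O(\log N)$ terms are $o(n)$.

**Step 1: sizes.** Let $G$ be one of the sets $E_{zs}$ or $G_{zs}$, and fix a rational $\epsilon>0$. By Hoeffding's inequality for sampling without replacement, at most $2\exp(-2n\epsilon^2)\binom Nn$ sets $J$ satisfy
$$
\big||J\cap G|/n-|G|/N\big|>\epsilon .
$$
These sets can be listed from $(t,b)$ and the covariates. For large $n$, each of them therefore violates (3). The sets $J\cap E_{zs}$ and $J\cap G_{zs}$ are observed, so uniformly over plausible completions,
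$$
|E_{zs}|/N=\mu_ze_{zs}+o_P(1),\qquad|G_{zs}|/N=\mu_zp_{zs}+o_P(1).\tag{10}
$$

**Step 2: conditional complexities.** Since $S_{zs}\subset E_{zs}\cap F_{zs}$,
$$
K_X(w|t)\le\sum_{\mathcal I}\log\binom{|E_{zs}|}{n_{zs}}+o(n),\qquad K_X(w|b)\le\sum_{\mathcal I}\log\binom{|F_{zs}|}{n_{zs}}+o(n).
$$
The sets $G_{zs}$ are disjoint. Given $(t,b)$, we can describe $J$ by $w$ together with the part of $J$ outside $\bigcup_{\mathcal I}G_{zs}$. By (3),
$$
\log\binom Nn\le K_X(w|t,b)+\log\binom{N-\sum_{\mathcal I}|G_{zs}|}{n-\sum_{\mathcal I}n_{zs}}+o(n).
$$
Vandermonde's identity then gives
$$
K_X(w|t,b)\ge\sum_{\mathcal I}\log\binom{|G_{zs}|}{n_{zs}}-o(n).
$$

**Step 3: unconditional complexity.** Put $\rho=n/N$. The set $J$ has the law of independent Bernoulli$(\rho)$ selections conditioned on their total being $n$. That event has probability at least $1/(N+1)$.

Let $p^{\mathcal I}(x)\le1$ be the sum of $p_s(x)$ over those $s$ with $(Z(x),s)\in\mathcal I$. Given the covariates, the probability of the realized $w$ is at most
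$$
(N+1)\prod_{\mathcal I}\prod_{i\in S_{zs}}\rho\,p_s(X_i)\ \cdot\ \exp\Big(-\rho\sum_{i\le N}p^{\mathcal I}(X_i)+\rho n\Big).
$$
Since $\rho\to0$, Kraft's inequality and the law of large numbers give
$$
K_X(w)\ge\sum_{\mathcal I}\Big\{n_{zs}\log\frac1\rho-n\mu_z\mathbb E[p_s\log p_s\mid z]+\frac{n\mu_zp_{zs}}{\ln2}\Big\}-o_P(n).
$$
On the other hand, $\log\binom vy\le y\log(v/y)+y/\ln2$ implies
$$
\log\binom{|V_z|}{n_{zs}}\le n_{zs}\log\frac1\rho-n\mu_zp_{zs}\log p_{zs}+\frac{n\mu_zp_{zs}}{\ln2}+o_P(n).
$$
Each pair $(z,s)$ contributes a nonnegative amount to $\eta_j$, by Jensen's inequality. Hence
$$
K_X(w)\ge\sum_{\mathcal I}\log\binom{|V_z|}{n_{zs}}-n\eta_j-o_P(n).
$$

**Step 4: the linear inequality.** For $(z,s)\in\mathcal I$, all four sets have size of order $N$, by (10). For such a size $v$ and any $y\le n$,
$$
\log\binom vy=y\log v-\log y!+O(n^2/N),
$$
and $n^2/N=o(n)$. Substitute Steps 2 and 3 into (4), and use (2). The factorials cancel, leaving
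$$
\sum_{\mathcal I}n_{zs}\log\frac{|V_z|\,|G_{zs}|}{|E_{zs}|\,|F_{zs}|}\le n(r+\eta_j)+o_P(n).
$$
There are finitely many collections $\mathcal I$, so this holds for all of them simultaneously.

Put $\kappa'_{zs}=|F_{zs}|/|V_z|$ and $y_{zs}=(\ln(\kappa_{zs}/\kappa'_{zs}))_+$, with $y_{zs}=0$ when $p_{zs}=0$. Taking $\mathcal I=\{y_{zs}>0\}$ and using (10), we find
$$
\sum_{z,s}\mu_ze_{zs}\kappa_{zs}\,y_{zs}\le(r+\eta_j)\ln2+o_P(1).\tag{11}
$$

**Step 5: loss of coverage.** Let $\psi(v)=(1-v+v\ln v)\mathbf 1\{v<1\}$. Maximizing over $y\ge0$ shows that $1-\exp(-y)\le vy+\psi(v)$. For $0<c\le1/2$, it follows that
$$
\kappa_{zs}-\kappa'_{zs}\le\kappa_{zs}\{1-\exp(-y_{zs})\}\le e_{zs}\kappa_{zs}y_{zs}/c+\psi(e_{zs}/c).
$$
We also have $N^{-1}\sum_i(b_{i0}+b_{i1})=\sum_{z,s}\mu_z(1-\kappa'_{zs})+o_P(1)$. Thus (11) gives
$$
U_g\le\sum_s\mathbb E\big[1-\kappa_{Zs}+\psi(e_{Zs}/c)\big]+\frac{(r+\eta_j)\ln2}c+o_P(1).
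$$
As $j\to\infty$, positivity and martingale convergence show that the constant on the right tends to
$$
\theta(A^g)+\mathbb E\,\psi(\bar e/c)+\frac{r\ln2}c .
$$

For $p<c$, the inequality $(1-p)\ln\frac{1-p}{1-c}\ge c-p$ gives $c\,\psi(p/c)\le\mathrm{kl}(p,c)\ln2$. The excess over $\theta(A^g)$ is therefore at most
$$
\frac{(r+\Phi(c))\ln2}c\le(2\ln2)\,\frac{r+\Phi(c)}{\lambda_c},
$$
where we used $\lambda_c\le2c$.

If $a(r)=1$, the theorem is vacuous. Otherwise, optimize over $c$ and take $j$ large. Every $g$ with $\theta(A^g)<\alpha-(2\ln2)a(r)$ is then accepted with probability tending to one, and (8) finishes the proof. ∎

### A.5 Proof of Proposition 2.1

Take $N=n$. For $g\le n$, use the interval $[-g,g)$ in both arms, and let $B$ be the resulting table. Let $\nu_g$ be the law of $B$ given the covariates when the outcome law is drawn from $\pi$. Define
$$
D_W(b)=\frac1n\sum_i(b_{i0}+b_{i1}-Wb_{iT_i}).
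$$
Accept $g$ if, for some $W\in\{1,\dots,n\}$ and $\gamma\in\{1/n,2/n,\dots,1\}$,
$$
\nu_g\{D_W>\gamma\}\le2^{-k}n^{-4}\qquad\text{and}\qquad\gamma+\frac Wn\sum_iB_{iT_i}+\delta_n\le\alpha.\tag{12}
$$
Return $(-2g,2g)$ for the smallest accepted $g$, or $\mathbb R$ if there is none.

**Proof of (i).** Call it a failure if some triple $(g,W,\gamma)$ satisfies the first condition in (12) while $D_W(B)>\gamma$. Averaged over $\pi$, the table has law $\nu_g$ given the covariates and treatments. There are $n^3$ triples, so the average failure probability is at most $2^{-k}/n$.

By Markov's inequality, the failure probability exceeds $1/n$ only on a set of outcome laws of $\pi$-measure at most $2^{-k}$. Outside that set, the Hoeffding argument of Section A.3 gives miscoverage at most $\alpha$.

**Proof of (ii).** Choose $c$ and $\beta<\alpha$ with $\beta\lambda_c>r+\Phi(c)$. Let $q=[e]_c$ and $\Lambda=\prod_iq(T_i|X_i)/e(T_i|X_i)$. The law of large numbers gives $\log\Lambda=-n\Phi(c)+o_P(n)$.

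Since $q(s|x)\le2^{-\lambda_c}$, checking the four values of $b_i$ shows that, for every fixed table $b$ and $W\ge2$,
$$
\mathbb E_P\big[\Lambda\,2^{\lambda_cnD_W(b)}\mid X_1,\dots,X_n\big]\le\big(1+2^{\lambda_c(1-W)}\big)^n .
$$
Integrate over $\nu_g$, which does not depend on the treatments, and apply Markov's inequality. With $\gamma=\lceil\beta n\rceil/n$, we obtain
$$
\frac1n\log\nu_g\{D_W>\gamma\}\le-\beta\lambda_c+\Phi(c)+\log\big(1+2^{\lambda_c(1-W)}\big)+o_P(1).
$$
For a large fixed $W$, the constant on the right is below $-r$. Now fix $g$ with $W\cdot P\{Y\notin[-g,g)\}<\alpha-\beta$. Both conditions in (12) hold with probability tending to one, and the output then lies in $(-2g,2g)$. ∎
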